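# Sharp Guarantees for Multi-Layer Stacking with Reused Folds, with an Application to Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-layer stacking trains each layer on the out-of-fold predictions of the layers below, and commonly validates the result on the same folds. The labels of a validation fold then reach the model under validation through its training features, so the usual oracle inequalities for cross-validation do not apply. We determine the worst-case cost of this leak. For a general $K$-fold training scheme, the optimal remainder in the oracle inequality is given, up to constants, by minimum cuts in the graph of fitted models. For selection among $M$ standard stacks on $n$ observations, with layers storing $b_1,\dots,b_L$ bits, the remainder has order

$$\min\Big\{1,\ \frac Kn\Big(\log M+\min_{r}\Big[(K-1)\sum_{l<r}b_l+\sum_{l>r}b_l\Big]\Big)\Big\}.$$

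Thus any one layer may be of unlimited size, but two may not. The upper bound builds on the index-covering argument of Hasson et al. (2023), and the lower bound uses network coding. The leak also affects ordinary algorithms: least squares stacked on least squares reproduces, to first order, the fit to the fold that was held out.

## 1 Introduction

Stacking (Wolpert, 1992; Breiman, 1996) trains a second learner on the predictions of base learners. These predictions are made out of fold: each row is predicted by a model that was not trained on it. Systems such as AutoGluon-Tabular (Erickson et al., 2020) repeat the construction over several layers, and cross-validate the higher layers on the resulting table without refitting the lower ones.

This shortcut breaks the independence on which cross-validation rests. The stacker validated on fold $k$ is trained on the other folds, but its features there come from base models that were trained on fold $k$. Practitioners know this as stacking leakage. Nested cross-validation removes it, at the price of order $K^2$ base fits. The question is whether the shortcut still obeys an oracle inequality, and with what remainder. It comes from practice rather than from a printed conjecture, and we know of no theorem that answers it.

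Existing theory covers two situations. Van der Laan et al. (2007) take a union bound over the functions that the stacker can output, which requires a simple stacker. Hasson et al. (2023) allow rich, learned stackers by covering the *index* of a family of algorithms instead of their possible outputs. Their argument requires validation data that no layer has seen.

Our starting point is that the index need not be a hyperparameter. Take a set of fitted models through which all information from fold $k$ must pass on its way to the predictor validated there. If their parameters are treated as an index, the rest of the pipeline becomes a family of learned stackers that never sees fold $k$. We show that the cheapest such choice gives the optimal bound.

Our contributions are the following.

1. We prove matching upper and lower bounds on the remainder for general training schemes (Theorem 4.1).
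2. We evaluate the bound for the standard stack of any depth (Corollary 4.2). The leakage term persists, up to a logarithm, for learners that ignore the order of their data.
3. We show that the oracle inequality fails for least squares stacked on least squares, for every fixed $K\ge3$ (Theorem 6.1).

Sections 2 and 3 give background and notation. Section 4 states the main results, and Section 5 derives them from an oracle inequality and two lemmas. Section 6 treats least squares. The remaining proofs are in Appendix A.

## 2 Related Work

**Guarantees for Stacking.** Oracle inequalities for cross-validation are given by van der Vaart et al. (2006) and Lecué and Mitchell (2012). They were applied to stacking by van der Laan et al. (2007) and, with covariate-dependent weights, by Wakayama and Sugasawa (2024). Hasson et al. (2023) is the closest work to ours. In these results, the family of predictors being compared on a validation set is determined without that set. Chen et al. (2023) address a different question, namely when stacking strictly improves on selection.

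**Leakage and Data Reuse.** Prokhorenkova et al. (2018) observe that a leave-one-out average of labels can reveal the omitted label. Bounding overfitting by description length is standard in adaptive data analysis (Dwork et al., 2015). Overfitting a holdout from the signs of its chance correlations is the attack used there and by Blum and Hardt (2015), and Lemma 5.3 is a version of it. What differs here is that every fold serves both for training and for validation. One stored bit can therefore leak about many folds at once.

**Network Coding.** The cut argument in Lemma 5.4 adapts that of Ahlswede et al. (2000), with random linear codes as in Ho et al. (2006). Recovering one's own word from a sum, given all the other words, is the familiar parity trick of hat-guessing games.

## 3 Preliminaries and Notation

The rows $(X_i,Y_i)$, $i\le n$, are IID with $Y_i\in[-1,1]$. They are split into fixed folds $I_1,\dots,I_K$ of size $N=n/K$, where $K\ge2$. A predictor is a function of $x$ with values in $[-1,1]$. Its excess risk is $\mathcal E(f)=\mathbb E_X(f(X)-f^*(X))^2$, where $f^*(x)=\mathbb E[Y\mid X=x]$.

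We write $\log$ for the binary logarithm, and $c,C$ for positive absolute constants. All maps are assumed measurable, and we condition on any random seeds.

**Definition 3.1.** A *training scheme* consists of:

- a finite directed acyclic graph, whose vertices $v\in V$ are called *fits*;
- for each fit, a set $T_v\subseteq[K]$ of folds that it *reads*, and a *size* $b_v\in\mathbb N\cup\{\infty\}$;
- for each fold $k$, a nonempty set $V_k$ of fits with $T_v=[K]\setminus\{k\}$.

A *pipeline* on the scheme computes a state $\theta_v\in\{0,1\}^{b_v}$ for each fit, from the rows it reads and the states of its parents. The state is unrestricted if $b_v=\infty$. A read-out map then turns $(\theta_v)_{v\in V_k}$ into a predictor $F_k$. All these maps are fixed in advance and are otherwise arbitrary. They may use the row indices.

Given $M\ge2$ pipelines with predictors $F_{\alpha,k}$, put

$$\mathrm{CV}(\alpha)=\frac1n\sum_k\sum_{i\in I_k}\big(Y_i-F_{\alpha,k}(X_i)\big)^2,\qquad R(\alpha)=\frac1K\sum_k\mathcal E(F_{\alpha,k}).$$

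Let $\hat\alpha$ minimize $\mathrm{CV}$. The averaged predictor $\bar F_\alpha=K^{-1}\sum_kF_{\alpha,k}$ satisfies $\mathcal E(\bar F_\alpha)\le R(\alpha)$ by convexity.

**Definition 3.2.** A *leak path* for fold $k$ is a directed path from a fit that reads fold $k$ to a fit in $V_k$. A *$k$-cut* is a set of fits that meets every such path, possibly at an endpoint. We write $c_k$ for the least total size of a $k$-cut.

Nested cross-validation has no leak paths, so there $c_k=0$.

Our main example is the **standard stack** with $L\ge2$ layers. Fit $(l,k)$ comprises all the models of layer $l$ trained without fold $k$, and has size $b_l$. On a row of fold $j\ne k$, its training features are $X_i$ and the predictions of the fits $(l',j)$ with $l'<l$. Its parents are therefore the $(l',j)$ with $l'<l$ and $j\neq k$. The predictor $F_k$ composes the fits in $V_k=\{(1,k),\dots,(L,k)\}$.

A fit in a stack sees its parents only through their predictions. This does not restrict pipelines with finite states, because a real-valued prediction can encode a bit string.

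## 4 Main Theorem

For a training scheme and a number $M\geq 2$ of candidates, define

$$\Lambda=\frac1n\sum_{k=1}^K\min\{N,\ c_k+\log M\}.$$

**Theorem 4.1.** *Fix a training scheme.*

1. *For every distribution, all $M$ pipelines and every $\delta\in(0,1]$,*
$$\mathbb E\,\mathcal E(\bar F_{\hat\alpha})\le\mathbb E R(\hat\alpha)\le(1+\delta)\,\mathbb E\min_\alpha R(\alpha)+\frac{200}{\delta}\Lambda .$$
2. *Suppose that $b_v\ge8\log(2M|V|)$ for all $v$. Then there are a distribution and $M$ pipelines such that $\min_\alpha R(\alpha)=0$ always, while*
$$\mathbb E\,\mathcal E(\bar F_{\hat\alpha})\ge c\Lambda .$$

The condition in part 2 asks that each fit can store a few machine words. Remark 5.2 extends part 1 to real parameters.

**Corollary 4.2.** *In the standard stack, every $c_k$ equals*

$$c_*=\min_{1\le r\le L}\Big[(K-1)\sum_{l<r}b_l+\sum_{l>r}b_l\Big].$$

*Hence, for fixed $\delta$ and under the size condition above, the optimal remainder has order $\min\{1,K(c_*+\log M)/n\}$.*

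In this formula layer $r$ is free. A bit stored above it costs $K/n$, and a bit stored below it costs $K(K-1)/n$.

The lower bound does not depend on row indices, except possibly through a logarithm.

**Proposition 4.3.** *Consider the standard stack with all $b_l\ge C\log(nL)$. Require each layer to apply a single permutation-invariant algorithm to its $K$ training tables. There are still a distribution and two such pipelines with $\min_\alpha R(\alpha)=0$ and*

$$\mathbb E\,\mathcal E(\bar F_{\hat\alpha})\ge c\min\Big\{1,\frac{Kc_*}{n\log(nL)}\Big\}.$$

These statements compare with earlier results as follows.

1. When all $c_k=0$, part 1 is the classical inequality of van der Vaart et al. (2006). Part 2 shows that its remainder $K\log M/n$ is sharp.
2. For $L=2$, the choice $r=1$ gives the term $Kb_2/n$. This is the bound obtained by covering the stacker's outputs, as in van der Laan et al. (2007). It is vacuous for a large stacker.
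3. The choice $r=2$ gives the term $K(K-1)b_1/n$ for a completely arbitrary stacker. For $b_2=\infty$ and fixed $M$, the remainder tends to zero if and only if $K^2b_1=o(n)$.
4. If two layers are unrestricted, the remainder is of constant order for every $K$ and $n$.

For unrestricted learners, rearranging the folds cannot avoid the cost of nesting.

**Corollary 4.4.** *Suppose that all $b_v=\infty$ and that each fit omits at most $s$ folds. Suppose also that each $V_k$ contains a stacker trained out of fold, meaning a fit that has, for every $j\ne k$, a parent omitting fold $j$. Then*

$$\Lambda\ge1-\frac{s(s-1)|V|}{K(K-1)}.$$

For $s=2$, a vanishing remainder thus requires $(1-o(1))\binom K2$ fits. This matches the number of inner fits in nested cross-validation.

**Remark 4.5.** Uniform stability does not replace the size restriction. Let $X$ be uniform on $[0,1]$ and let $Y$ be an independent fair sign. Let the base learner predict a constant $z\in[0,2^{-n}]$ that encodes its training set. Define $\phi(z,x)$ to be the label of $x$ in that set if $x$ occurs there, and $1$ otherwise. Let the stacker average $\phi(z_i,\cdot)$ over its training rows.

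Replacing one training row changes either learner's predictions by at most $2/(n-N)$. Yet every $z_i$ outside fold $k$ encodes all of fold $k$. The stack therefore has $\mathrm{CV}=0$ and excess risk $1$.

## 5 Reduction to an Oracle Inequality and a Coding Problem

The upper bound follows from a version of the index-covering inequality of Hasson et al. (2023) in which the index is random and differs between folds.

**Theorem 5.1.** *For each $k$, let $\mathcal J_k$ be a metric space covered by $Q_k$ closed balls of radius $\varepsilon_k/\ell$, where $\varepsilon_k\ge0$. Let $G_{\alpha,k}(w)$, $w\in\mathcal J_k$, be predictors that depend only on the rows outside $I_k$ and are $\ell$-Lipschitz in $w$ for the supremum norm. Suppose that $F_{\alpha,k}=G_{\alpha,k}(W_{\alpha,k})$, where $W_{\alpha,k}$ may depend on all the data. Then for $\delta\in(0,1]$,*

$$\mathbb ER(\hat\alpha)\le(1+\delta)\,\mathbb E\min_\alpha R(\alpha)+\frac{144}{\delta n}\sum_k\min\{N,\ \ln(2MQ_k)+N\varepsilon_k\}.$$

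*One may take $Q_k=\infty$ and assume nothing about fold $k$.*

*Proof of Theorem 4.1, part 1.* Fix $k$ with $c_k<\infty$, and a minimum $k$-cut $S$. For $w\in\{0,1\}^{c_k}$, rerun pipeline $\alpha$ with two changes: force the states in $S$ to equal $w$, and replace fold $k$ by fixed dummy rows. Call the resulting $k$-th predictor $G_{\alpha,k}(w)$. It does not depend on fold $k$.

Let $W_{\alpha,k}$ be the states of $S$ in the true run. Call a fit *exposed* if it is reached from a reader of fold $k$ by a path avoiding $S$, including a path of length zero. An unexposed fit outside $S$ does not read fold $k$, and all its parents are unexposed. By induction in topological order, every unexposed fit has the same state in both runs when $w=W_{\alpha,k}$. No fit in $V_k$ is exposed, so $F_{\alpha,k}=G_{\alpha,k}(W_{\alpha,k})$.

Apply Theorem 5.1 with the discrete metric, $\ell=2$, $\varepsilon_k=0$ and $Q_k=2^{c_k}$. The claim follows from $\ln(2MQ_k)\le2\ln2\,(c_k+\log M)$ and $288\ln2<200$. ∎

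**Remark 5.2.** Suppose that the states in a $k$-cut form a vector in $[-1,1]^p$, and that the maps $G_{\alpha,k}$ just constructed are $\ell$-Lipschitz for the maximum norm. Taking $\varepsilon_k=1/N$ shows that part 1 holds with $c_k$ replaced by $1+p\log(1+\ell N)$.

The lower bound needs two lemmas. The first turns bits about a fold into a misleading score.

Let $Y$ and the coordinates of $X=(X^0,\dots,X^N)$ be independent fair signs, so that $f^*=0$. Fix integers $q_k\in[0,N]$ with $Q=\sum_kq_k\ge1$. Define the word $s_k\in\{\pm1\}^{q_k}$ by

$$s_{k,t}=\operatorname{sign}S_{k,t},\qquad S_{k,t}=\sum_{i\in I_k}Y_iX_i^t,$$

where $\operatorname{sign}0=1$. For any word $s$, put

$$g_s(x)=\frac{\eta}{\sqrt N}\sum_ts_tx^t,\qquad f_s(x)=\frac{\operatorname{clip}(g_s(x))+\gamma x^0}{2}.$$

Here $\eta=1/50$, $\gamma=\eta\sqrt{Q/n}$, and clip is the projection onto $[-1,1]$.

**Lemma 5.3.** *Every convex combination of functions $f_s$ has excess risk at least $10^{-4}Q/n$. Moreover, the event*

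$$E=\Big\{\sum_k\sum_{i\in I_k}(Y_i-f_{s_k}(X_i))^2<n\Big\}$$

*has probability at least $1/32$.*

The second lemma says that all $K$ folds can use their cuts at the same time.

**Lemma 5.4.** *Suppose that $b_v\ge8\log(2|V|)$ for all $v$. There are integers $q_k$ with $\frac18\min\{N,c_k\}\le q_k\le N$ and the following property. For any words $s_k$ of length $q_k$, each a function of its own fold, there is a pipeline whose $k$-th read-out recovers $s_k$, for all $k$ simultaneously.*

*Proof of Theorem 4.1, part 2.* Let $Q'$ be the sum of the lengths in Lemma 5.4. Put $q=\min\{N,\lfloor\log M\rfloor\}$ and $Q''=Kq$. Then $n\Lambda\le8Q'+2Q''$, so $\max\{Q',Q''\}\ge n\Lambda/10$.

In both cases below, one candidate is the zero predictor, which has $R=0$ and $\mathrm{CV}=1$. Any unused candidates are copies of it.

If $Q'\ge Q''$, Lemma 5.4 provides a candidate with $F_k=f_{s_k}$ for all $k$. It is selected on $E$, and Lemma 5.3 with $Q=Q'$ gives the claim.

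Otherwise take all $q_k=q$, and identify words with elements of $\mathbb F_2^q$. Since $(M-1)/2^q\ge1/2$, averaging gives a fixed set $A$ of at most $M-1$ words with

$$\mathbb P\Big(E\cap\Big\{\sum_js_j\in A\Big\}\Big)\ge\frac1{64}.$$

For each $\alpha\in A$, build a candidate in which one fit of $V_k$ stores the word $s=\alpha+\sum_{j\ne k}s_j$ and the read-out returns $f_s$. On the displayed event, the candidate $\alpha=\sum_js_j$ has $F_{\alpha,k}=f_{s_k}$ for every $k$, and so has $\mathrm{CV}<1$. The selected candidate is then one of those in $A$. By Lemma 5.3, its averaged predictor has excess risk at least $10^{-4}Q''/n$. ∎

*Proof of Corollary 4.2.* Every leak path contains an edge $(l',j)\to(l,k)$ with $l'<l$ and $j\ne k$, and every such edge is itself a leak path. The $k$-cuts are therefore the vertex covers of these edges. For each $r$, the set

$$\{(l,j):l<r,\ j\ne k\}\cup\{(l,k):l>r\}$$

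is a cover. Conversely, given a cover, let $r$ be the largest layer with $(r,k)$ outside it, or $r=1$ if there is none. The cover then contains the displayed set. ∎

*Proof of Corollary 4.4.* Each $c_k$ is $0$ or $\infty$. If $c_k=0$, then for every $j\ne k$ some fit omits both $j$ and $k$. A single fit accounts for at most $s(s-1)$ ordered pairs $(k,j)$. Hence at most $s(s-1)|V|/(K-1)$ folds have $c_k=0$, and every other fold contributes $1/K$ to $\Lambda$. ∎

## 6 Case Study: Least Squares on Least Squares

The pipelines in the lower bounds were designed to leak. We now show that ordinary least squares leaks too. In this section we drop boundedness and take

$$Y=X^\top\beta+\xi,\qquad X\sim\mathcal N(0,I_d),\quad \xi\sim\mathcal N(0,1),$$

with $X$ and $\xi$ independent.

Let $\hat\beta_{-k}$ be the least squares fit without fold $k$, and let $\hat\beta_k$ be the fit on fold $k$ *alone*. The base learner supplies the feature $z_i=X_i^\top\hat\beta_{-j}$ for $i\in I_j$. The stacker for fold $k$ regresses $Y_i$ on $(X_i,z_i)$ over $i\notin I_k$. Composing it with $\hat\beta_{-k}$ gives a linear predictor $x\mapsto x^\top\tilde\beta_k$.

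**Theorem 6.1.** *There is an absolute constant $\rho_0>0$ such that the following holds for $K\ge3$ and $\rho=Kd/n\le\rho_0$. With probability at least $1-CK^2e^{-cd}$,*

$$\|\tilde\beta_k-\hat\beta_k\|^2\le C\rho^2\quad\text{and}\quad\rho/2\le\|\hat\beta_k-\beta\|^2\le2\rho\qquad\text{for all }k,$$

*and*

$$\mathrm{CV}(\mathrm{stack})<\mathrm{CV}(\mathrm{base}),\qquad \mathrm{CV}(\mathrm{stack})\le\frac1n\sum_i\xi_i^2-\frac\rho4 .$$

*For fixed $K$ this has two consequences.*

1. *If $d\to\infty$ and $d/n\to0$, cross-validation prefers the stack to the base learner with probability tending to one, although $R(\mathrm{stack})/R(\mathrm{base})\to K-1$ in probability.*
2. *Fix $\rho$ and let $n\to\infty$. Suppose that $\beta=0$ and $\xi=\theta X^0+\sqrt{1-\theta^2}\,\xi'$, with $\theta^2=\rho/8$ and independent standard normals $X^0,\xi'$. Here $X^0$ is a further feature that the stack does not use. Then, with probability tending to one, cross-validation prefers the stack to the true regression function $\theta x^0$. The stack has excess risk at least $\rho/8$, however it is averaged or refitted.*

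So the predictor validated on fold $k$ is essentially the one trained on fold $k$. The stacker learns to form the jackknife pseudo-value $K\hat\beta-(K-1)\hat\beta_{-k}$, where $\hat\beta$ is the fit to all rows. With ten folds, the selected fold predictors have asymptotically nine times the excess risk of the rejected ones.

## 7 Conclusion

The worst-case cost of reusing folds in stacking is determined by the smallest description that separates each fold from its predictor. In the standard stack, any single layer may be a black box, and the other layers are charged according to their size and position. The upper bound concerns the fold predictors and their average, with one partition shared by all layers. It does not cover refitting on the full sample, or averaging the fold models inside each layer.

## A Omitted Proofs

### A.1 Proof of Theorem 5.1

Put $h_f(x,y)=(y-f(x))^2-(y-f^*(x))^2$. Then

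$$|h_f|\le4,\qquad\mathbb Eh_f=\mathcal E(f),\qquad\mathbb Eh_f^2\le16\,\mathcal E(f),\qquad|h_f-h_g|\le4\|f-g\|_\infty .$$

Let $\mathbb P_k$ denote the average over fold $k$. Set $\kappa=\delta/3$, $\lambda=\kappa/16$ and

$$D_k(f)=|\mathbb P_kh_f-\mathcal E(f)|-\kappa\,\mathcal E(f).$$

Since $e^u\le1+u+u^2$ for $|u|\le1$, every fixed $f$ satisfies

$$\mathbb Ee^{\pm\lambda h_f}\le\exp\big(\pm\lambda\mathcal E(f)+\lambda\kappa\,\mathcal E(f)\big).$$

Hence $\mathbb Ee^{\lambda ND_k(f)}\le2$.

Condition on the rows outside $I_k$. The at most $MQ_k$ predictors $G_{\alpha,k}(w)$, with $w$ a center of the cover, are then fixed. By Jensen's inequality, the maximum of $D_k$ over them has expectation at most $\ln(2MQ_k)/(\lambda N)$.

Each $F_{\alpha,k}$ is within $\varepsilon_k$ of one of these predictors. Also, $D_k$ is $10$-Lipschitz and at most $8$. So $\Delta_k=\max_\alpha D_k(F_{\alpha,k})$ satisfies

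$$\mathbb E\Delta_k\le\min\Big\{8,\ \frac{48\ln(2MQ_k)}{\delta N}+10\varepsilon_k\Big\}.$$

Let $\Delta=K^{-1}\sum_k\Delta_k$. The index $\hat\alpha$ minimizes $\sum_k\mathbb P_kh_{F_{\alpha,k}}$, so for every $\alpha$,

$$(1-\kappa)R(\hat\alpha)\le(1+\kappa)R(\alpha)+2\Delta .$$

As $\kappa\le1/3$, this gives $R(\hat\alpha)\le(1+\delta)\min_\alpha R(\alpha)+3\Delta$. Taking expectations finishes the proof. ∎

### A.2 Proof of Lemma 5.3

A convex combination of the $f_s$ equals $\gamma x^0/2$ plus a function of the other coordinates. Its second moment is therefore at least $\gamma^2/4=10^{-4}Q/n$.

For the second claim, define

$$A=\frac1{\sqrt N}\sum_k\sum_{t\le q_k}|S_{k,t}|,\qquad B=\frac1N\sum_k\sum_{i\in I_k}\Big(\sum_{t\le q_k}s_{k,t}Y_iX_i^t\Big)^2,\qquad Z=\sum_iY_iX_i^0 .$$

The loss is convex, and clipping does not increase it. Thus

$$2\Big[\sum_k\sum_{i\in I_k}(Y_i-f_{s_k}(X_i))^2-n\Big]\le-2\eta A+\eta^2B-2\gamma Z+\eta^2Q. \tag{1}$$

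The products $Y_iX_i^t$ are independent fair signs. Khintchine's inequality gives $\mathbb EA\ge Q/\sqrt2$, and Minkowski's gives $\mathbb EA^2\le Q^2$. By the Paley–Zygmund inequality, $\mathbb P(A\ge Q/3)\ge1/8$.

For fixed $i\in I_k$, the signs $s_{k,t}Y_iX_i^t$ are independent over $t$. By exchangeability of the rows, each has mean $\mathbb E|S_{k,t}|/N\le N^{-1/2}$. Their sum thus has second moment at most $q_k+q_k^2/N\le2q_k$. It follows that $\mathbb EB\le2Q$ and $\mathbb P(B>32Q)\le1/16$.

Finally, $Z$ is symmetric and independent of $(A,B)$. So with probability at least $1/32$ we have $A\ge Q/3$, $B\le32Q$ and $Z\ge0$. The right side of (1) is then at most $Q(33\eta^2-2\eta/3)<0$. ∎

### A.3 Proof of Lemma 5.4

Replace each infinite size by an integer larger than both $N$ and $8\log(2|V|)$. This leaves $\min\{N,c_k\}$ unchanged. Put $a_v=\lfloor b_v/4\rfloor$, $a(S)=\sum_{v\in S}a_v$ and

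$$q_k=\min\Big\{N,\ \min_{S\text{ a }k\text{-cut}}a(S)\Big\}.$$

Since $a_v\ge b_v/8$, these lengths are in the required range. The sets $V_k$ are disjoint and nonempty, so $K\le|V|$. Consequently $2^{-a_v}\le1/(2|V|^2)\le1/(2K|V|)$.

**The code.** We work over $\mathbb F_2$. The *input* of $v$ is the concatenation of the words $s_j$, $j\in T_v$, and the messages of its parents. Its *message* $m_v\in\mathbb F_2^{2a_v}$ is the input multiplied by a matrix $A_v$.

We claim that the matrices can be chosen so that, for every $k$, the linear map $s_k\mapsto(m_v)_{v\in V_k}$ is injective when all the other words are zero.

Draw the matrices independently and uniformly. Fix $k$ with $q_k\ge1$ and a nonzero $s_k$, and set the other words to zero. Call a fit *silent* if its input is nonzero and its message is zero.

Suppose that all messages in $V_k$ vanish. On any leak path, the first fit with a zero message is silent: it either reads $s_k$ or has a parent with a nonzero message. The silent fits therefore form a $k$-cut.

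Revealing the matrices in topological order shows that all fits of a given set $S$ are silent with probability at most $2^{-2a(S)}$. Every $k$-cut is nonempty and has $a(S)\ge q_k$. A union bound over words and cuts shows that injectivity fails for $k$ with probability at most

$$2^{q_k}\sum_{S\text{ a }k\text{-cut}}2^{-2a(S)}\le\sum_{S\neq\emptyset}2^{-a(S)}=\prod_v(1+2^{-a_v})-1\le e^{1/(2K)}-1<\frac1K .$$

Some choice of matrices thus works for all $k$, and we fix it.

**Decoding.** Each fit stores its message. A fit $v\in V_k$ reads every fold except $k$, so it can also compute the value $m_v^0$ that its message would take if $s_k$ were zero. It stores $m_v-m_v^0$ as well, for a total of $4a_v\le b_v$ bits. By linearity, $(m_v-m_v^0)_{v\in V_k}$ is the image of $s_k$ under the injective map above. The read-out inverts that map. ∎

### A.4 Proof of Proposition 4.3

Put $e_l=\min\{N,\lfloor b_l/(C\log(nL))\rfloor\}\ge1$. Let $X$ have the following independent coordinates: a uniform $U\in\mathbb Z_{n^2}$, a fair sign $X^0$, and a fair sign $X^a$ for each *address* $a\in[L]\times\mathbb Z_{n^2}\times[N]$. Let $Y$ be an independent fair sign.

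Define the tags $\tau_j=\sum_{i\notin I_j}U_i$. The difference of two tags is uniform, so the tags are all distinct with probability at least $1/2$. Condition on values of the $U_i$ for which they are distinct. The behavior of the learners in the other case is immaterial.

**Sending.** For $l<L$, fit $(l,j)$ stores $\tau_j$ and the sums

$$\sum_{i\notin I_j}Y_iX_i^{(l,\tau_j,t)},\qquad t\le e_l .$$

These are symmetric functions of its training rows. Its prediction is a constant that encodes its whole state.

**Receiving.** A fit $(l',k)$ with $l'>l$ finds these quantities among its features for every $j\ne k$. It recognizes the rows of fold $j$ by their tag. Subtracting the contribution of its other rows leaves

$$\sum_{i\in I_k}Y_iX_i^{(l,\tau_j,t)}.$$

Call this sum an *item*. Label it by $l$, by $t$, and by the rank of $\tau_j$ among the $K-1$ visible tags. Layer $l$ supplies $(K-1)e_l$ items.

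Give each fit in layer $l'$ room for $e_{l'}$ pairs, each consisting of an address and the sign of the corresponding item. For $C$ large enough, these pairs and the quantities sent fit in $b_{l'}$ bits.

Fix in advance a maximum matching of item labels to storage slots in strictly higher layers. By König's theorem and the vertex cover computation in Corollary 4.2, its size is

$$\min_r\Big[(K-1)\sum_{l<r}e_l+\sum_{l>r}e_l\Big].$$

If this exceeds $N$, keep only $N$ matched items. Their number is then $q\ge c\min\{N,c_*/\log(nL)\}$. Every step is permutation-invariant and is the same for all folds.

At prediction time, the top fit receives all the pairs stored in $V_k$ and outputs $f_{s_k}$ on the corresponding coordinates. Given the $U_i$, these are $q$ fixed, distinct coordinates for each fold. After relabeling coordinates within each fold, the proof of Lemma 5.3 applies with $Q=Kq$. So with probability at least $1/64$ this pipeline is preferred to the zero predictor, and its averaged predictor has excess risk at least $10^{-4}q/N$. ∎

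### A.5 Proof of Theorem 6.1

Note that $\rho=d/N$. Put

$$G_j=\frac1N\sum_{i\in I_j}X_iX_i^\top,\qquad u_j=\hat\beta_j-\beta,\qquad v_j=\hat\beta_{-j}-\beta,\qquad\|w\|_j^2=w^\top G_jw .$$

**A good event.** The singular values of an $N\times d$ standard Gaussian matrix lie within $2\sqrt d$ of $\sqrt N$ with probability at least $1-2e^{-d/2}$ (Davidson and Szarek, 2001). For small $\rho_0$, we may thus assume that $\|G_j-I\|\le5\sqrt\rho\le1/10$ for all $j$.

Given the design, the $u_j$ are independent with laws $\mathcal N(0,G_j^{-1}/N)$, and $v_j$ is a centered Gaussian vector independent of $u_j$. By chi-squared tail bounds, with total failure probability at most $CK^2e^{-cd}$,

$$\rho/2\le\|u_j\|^2\le2\rho,\qquad\|u_j-u_{j'}\|^2\ge\rho,\qquad\|u_j-v_j\|^2\ge\rho/2 \tag{2}$$

for all $j\ne j'$. We work on this event.

**Pseudo-values.** Let $\bar u=\hat\beta-\beta$. The normal equations give $\sum_jG_j(u_j-\bar u)=0$. Hence $\|\bar u\|\le C\sqrt\rho$, and

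$$\hat\beta_{-j}-\hat\beta=-\Big(\sum_{j'\ne j}G_{j'}\Big)^{-1}G_j(u_j-\bar u).$$

The vector $p_j=K\hat\beta-(K-1)\hat\beta_{-j}-\beta$ therefore satisfies

$$p_j=\bar u+\Big(\frac1{K-1}\sum_{j'\ne j}G_{j'}\Big)^{-1}G_j(u_j-\bar u).$$

The matrix acting on $u_j-\bar u$ is within $C\sqrt\rho$ of the identity, so $\|p_j-u_j\|\le C\rho$.

**The stacker.** Coefficients $(a,b)$ on $(x,z)$ produce the linear predictor $a+b\hat\beta_{-j}$ on fold $j$. There is an affine bijection $(a,b)\leftrightarrow(w,t)$ under which

$$a+b\hat\beta_{-j}=\beta+p_j+(w+tp_j)\qquad\text{for every }j.$$

Up to an additive constant, the training loss of the stacker for fold $k$ is

$$N\sum_{j\ne k}\|w+tp_j-(u_j-p_j)\|_j^2 .$$

Minimizing it is an orthogonal projection, so any minimizer satisfies

$$\sum_{j\ne k}\|w+tp_j\|_j^2\le\sum_{j\ne k}\|u_j-p_j\|_j^2\le C(K-1)\rho^2 .$$

Since $K\ge3$, the two smallest terms on the left are each at most $2C\rho^2$. Call their indices $j$ and $j'$. Subtracting gives $|t|\,\|p_j-p_{j'}\|\le C\rho$. By (2), $\|p_j-p_{j'}\|\ge\sqrt\rho/2$ for small $\rho_0$, and so $|t|\le C\sqrt\rho$. Consequently

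$$\|w+tp_k\|\le\|w+tp_j\|+|t|\,\|p_k-p_j\|\le C\rho .$$

As $\tilde\beta_k-\hat\beta_k=(p_k-u_k)+(w+tp_k)$, we obtain $\|\tilde\beta_k-\hat\beta_k\|\le C\rho$.

**The scores.** The mean squared error of $\beta+v$ on fold $k$ is

$$\frac1N\sum_{i\in I_k}\xi_i^2+\|v-u_k\|_k^2-\|u_k\|_k^2 .$$

The middle term is at most $C\rho^2$ for the stack. By (2), it is at least $0.45\rho$ for the base learner, and also $\|u_k\|_k^2\ge0.45\rho$. For small $\rho_0$, this proves both comparisons of scores.

**The consequences.** In part 1, the $G_j$ tend to the identity and $d\to\infty$. The conditional Gaussian laws give $\|u_k\|^2/\rho\to1$ and $(K-1)\|v_k\|^2/\rho\to1$ in probability. Since $\|\tilde\beta_k-\beta\|^2=\|u_k\|^2+O(\rho^{3/2})$, the ratio of risks tends to $K-1$.

In part 2, the law of large numbers gives

$$\mathrm{CV}(\theta x^0)-\frac1n\sum_i\xi_i^2\to-\theta^2=-\frac\rho8$$

in probability. This limit exceeds $-\rho/4$, so the stack is preferred with probability tending to one. Finally, any predictor that does not use $x^0$ has excess risk at least $\theta^2=\rho/8$. ∎
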